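\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\W}{\mathcal{W}_\gamma}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Hyperbolic Rigidity via Generalized Density Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study contraction of the heat flow on the universal cover of a closed manifold in the $\gamma$--Wasserstein distance, the transport distance with mobility $\rho^\gamma$, $0<\gamma<1$. On real hyperbolic $n$--space, contraction holds exactly when $\gamma\le\frac{n-3}{n-1}$. On complex hyperbolic $m$--space, $m\ge2$, it holds exactly when $\gamma\le 1-\frac1m$. The main result is a rigidity theorem. On a closed real hyperbolic manifold of dimension $n\ge4$, no choice of Riemannian metric and gradient drift gives contraction on the cover beyond $\frac{n-3}{n-1}$, and this exponent is reached only by metrics of constant curvature with zero drift. For any closed manifold with non-elementary hyperbolic fundamental group, contraction forces $\frac2{1-\gamma}$ to be at most the conformal dimension of the boundary.
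\end{abstract}
\keywords{Nonlinear mobility; Mean-field Bakry--\'Emery calculus; Generalized Yano's formula; Hyperbolic rigidity; Conformal dimension.}
\maketitle

\section{Introduction}
Contraction of the heat flow links optimal transport with curvature. By a theorem of von Renesse and Sturm \cite{vRS}, the heat flow contracts the $L^2$--Wasserstein distance if and only if the Ricci curvature is nonnegative. Dolbeault, Nazaret and Savar\'e \cite{DNS} replaced the mobility $\rho$ by $\rho^\gamma$ and obtained distances $\W$ which interpolate between the $H^{-1}$ distance ($\gamma=0$) and the Wasserstein distance ($\gamma=1$). Li \cite{Li} developed the Riemannian calculus of this generalized density manifold. He wrote the Hessian of the $\gamma$--divergence as a mean-field Gamma two operator, and derived from it a weighted form of Yano's formula \cite{Yano}. At $\gamma=0$ every heat flow is a contraction. It is natural to ask what geometry is expressed by contraction at an intermediate exponent.

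We show that at one particular exponent it is hyperbolic geometry. Consider all metrics and all gradient drifts on a closed hyperbolic manifold of dimension $n\ge4$, and lift them to the universal cover. Each has a critical exponent, up to which the heat flow contracts $\W$. This exponent is positive and at most $\frac{n-3}{n-1}$, with equality only for constant curvature and zero drift (Theorem \ref{rigid} and Corollary \ref{crit}). No curvature bound or volume normalization is imposed. We also find the critical exponent of complex hyperbolic space (Theorem \ref{model}). In both cases $\frac2{1-\gamma}$ equals the conformal dimension of the sphere at infinity, which is an upper bound for all non-elementary hyperbolic groups (Theorem \ref{obstr}).

Earlier contraction results for $\W$ concern convex domains \cite{CLSS}, convex potentials \cite{DNS2}, or nonnegative Bakry--\'Emery curvature \cite[Example 2.5]{AMS}. The criterion of \cite{Li} with a uniform reference measure asks for positive Ricci curvature. We rely on an additional nonnegative term of the Hessian, which appears in \cite{CLSS,Li}. Such a term was used in \cite{DNS3} to obtain a nonlocal criterion for entropy decay. On the rigidity side, the closest results we know characterize hyperbolic metrics by entropy, either at fixed volume \cite{BCG} or under a lower Ricci bound \cite{LW}. As in those papers, we work with equivariant families of functions indexed by points at infinity. We also use the relation between $L^q$--cohomology and conformal dimension \cite{Pansu,BP}, and transference along an amenable group \cite{CW}.

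Section \ref{s2} contains the statements. Section \ref{s3} reduces contraction to a Hessian inequality. Theorems \ref{rigid}--\ref{obstr} are proved in Section \ref{s4}, and small exponents are treated in Section \ref{s5}.

\section{Main result}\label{s2}
Let $(M,g)$ be a closed connected Riemannian manifold and $V\in C^\infty(M)$. Let $X$ be the universal cover, with deck group $\Lambda=\pi_1(M)$ and measure $d\mu=e^{-V}dx$. Integrals are over $X$ against $\mu$ unless stated otherwise. Write $\dv$ for the divergence with respect to $\mu$, and
\[
L=\dv\nabla=\Delta-(\nabla V,\nabla\,\cdot\,),\qquad P_t=e^{tL},\qquad \Ric_V=\Ric+\Hess V .
\]
Throughout, $0<\gamma<1$ and
\[
q=\frac2{1-\gamma},\qquad c=\frac{2(1-\gamma)}{\gamma}=\frac4{q-2}.
\]
Let $\mathcal P$ be the set of probability densities on $(X,\mu)$. The {\em $\gamma$--Wasserstein distance}, with values in $[0,\infty]$, is given by
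\[
\W(\rho_0,\rho_1)^2=\inf\Big\{\int_0^1\!\!\int\frac{|m_s|^2}{\rho_s^\gamma}\,ds\colon\ \partial_s\rho_s+\dv m_s=0,\ \rho_s\in\mathcal P\Big\}.
\]
The equation and its end values are tested against $C_c^\infty([0,1]\times X)$. The {\em contraction rate} $\kappa_\gamma$ is the largest $\kappa$ such that
\begin{equation}\label{contr}
\W(P_t\rho_0,P_t\rho_1)\le e^{-\kappa t}\,\W(\rho_0,\rho_1)\qquad\text{for all }\rho_0,\rho_1\in\mathcal P,\ t\ge0 .
\end{equation}
Thus the heat flow is a contraction when $\kappa_\gamma\ge0$.

\begin{theorem}[Hyperbolic rigidity]\label{rigid}
Let $\dim M=n$, and let $\pi_1(M)$ be isomorphic to the fundamental group of a closed real hyperbolic $n$--manifold. If $\kappa_\gamma\ge0$, then
\[
\gamma\le\frac{n-3}{n-1}.
\]
If $n\ge4$ and $\gamma=\frac{n-3}{n-1}$, then $\kappa_\gamma\ge0$ if and only if $g$ has constant negative sectional curvature and $V$ is constant.
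\end{theorem}

\begin{example}[Square root mobility]
On a closed hyperbolic $5$--manifold, a metric has constant curvature if and only if the heat flow of its universal cover contracts the transport distance with mobility $\sqrt\rho$. On hyperbolic surfaces and $3$--manifolds, no metric gives contraction for any $\gamma\in(0,1)$.
\end{example}

\begin{remark}
The $\gamma$--drift diffusion of \cite{Li}, for a metric $g_0$ and a reference density $\mu_0$, has generator $\mu_0^{-1}\nabla\cdot(\mu_0^\gamma\nabla)$. It is the case $g=\mu_0^{1-\gamma}g_0$, $d\mu=\mu_0\,dx_{g_0}$ of our setting, with the same transport action. At $\gamma=\frac{n-3}{n-1}$ one has $e^{-V}=\mu_0^{-1/(n-1)}$. So the equality case says that $g_0$ is hyperbolic up to scale and $\mu_0$ is uniform.
\end{remark}

The next two theorems give the ``if'' part and the upper bound, each in greater generality.

\begin{theorem}[Contraction on hyperbolic spaces]\label{model}
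Let $V=0$. Let $X$ be the real hyperbolic space $\HH^n$ of curvature $-1$, with $Q=n-1$, or the complex hyperbolic space of complex dimension $m\ge2$ and holomorphic curvature $-4$, with $Q=2m$. Then
\[
\kappa_\gamma\ge\frac{Q-q}4\quad\text{if }q\le Q,\qquad\qquad \kappa_\gamma<0\quad\text{if }q>Q .
\]
\end{theorem}

We write $\ell^qH^1(\Lambda)\neq0$ if some function on $\Lambda$ outside $\ell^q(\Lambda)+\mathbb R$ has $q$--summable increments along the edges of a Cayley graph.

\begin{theorem}[Cohomological obstruction]\label{obstr}
If $\Lambda$ is non-amenable and $\ell^qH^1(\Lambda)\ne0$, then $\kappa_\gamma<0$ for all $g$ and $V$. In particular, if $\Lambda$ is a non-elementary hyperbolic group and $\kappa_\gamma\ge0$, then $q$ is at most the Ahlfors regular conformal dimension of $\partial\Lambda$.
\end{theorem}

Let $\Delta_1=d\delta+\delta d$ be the Hodge Laplacian on $1$--forms in $L^2(X,\mu)$.

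\begin{theorem}[Small exponents]\label{small}
If $\Delta_1$ is invertible, then $\kappa_\gamma>0$ for all small $\gamma$. Conversely, if $\Lambda$ has property A and $\kappa_\gamma>0$ for some $\gamma$, then $\Delta_1$ is invertible. Invertibility of $\Delta_1$ does not depend on $g$ or $V$.
\end{theorem}

Property A holds for hyperbolic groups and for linear groups \cite{NY,GHW}.

\begin{corollary}[Critical exponent]\label{crit}
Let $M$ admit a real hyperbolic metric and have dimension $n\ge4$. For all $g$ and $V$, the set $\{\gamma\colon\kappa_\gamma\ge0\}$ is an interval $(0,\gamma_*]$ with
\[
0<\gamma_*\le\frac{n-3}{n-1}.
\]
Equality holds if and only if $g$ has constant curvature and $V$ is constant.
\end{corollary}

\section{Generalized density manifold}\label{s3}
\subsection{Hessian operator and Yano's formula}
Formally, $P_t$ is the $\W$--gradient flow of the $\gamma$--divergence $\frac1{(1-\gamma)(2-\gamma)}\int\rho^{2-\gamma}$. Its Hessian at a smooth $\rho>0$ in the direction $-\dv(\rho^\gamma\nabla\Phi)$ is the integrated mean-field Gamma two operator of \cite{Li},
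\[
\cH=\int\frac\gamma2\rho^{\gamma-1}L\rho\,|\nabla\Phi|^2-\rho^\gamma(\nabla\Phi,\nabla L\Phi),\qquad\Phi\in C_c^\infty(X).
\]
We take this as the definition of $\cH$. With $w=\rho^{\gamma/2}$ we have $\gamma\rho^{\gamma-1}L\rho=Lw^2+2c|\nabla w|^2$. Bochner's formula and integration by parts give
\begin{align}
\cH(w,\Phi)&=\int w^2\big(|\Hess\Phi|^2+\Ric_V(\nabla\Phi,\nabla\Phi)\big)+c|\nabla w|^2|\nabla\Phi|^2\label{H1}\\
&=\int L\Phi\,\dv(w^2\nabla\Phi)-\tfrac12(\nabla w^2,\nabla|\nabla\Phi|^2)+c|\nabla w|^2|\nabla\Phi|^2 .\label{H2}
\end{align}
The equality of these two lines is Yano's formula with weight $w^2$.

\subsection{Contraction and gradient estimates}
The following duality is modelled on the case $\gamma=1$ \cite{vRS,Kuwada}.

\begin{proposition}\label{equiv}
For $\kappa\in\mathbb R$ the following are equivalent.
\begin{itemize}
\item[(a)] Inequality \eqref{contr} holds.
\item[(b)] $\int|\nabla P_t\Phi|^2\rho^\gamma\le e^{-2\kappa t}\int|\nabla\Phi|^2(P_t\rho)^\gamma$ for all $\Phi\in C_c^\infty$, measurable $\rho\ge0$ and $t\ge0$.
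\item[(c)] $\cH(w,\Phi)\ge\kappa\int w^2|\nabla\Phi|^2$ for all smooth $w,\Phi$, one of which has compact support.
\end{itemize}
\end{proposition}

\begin{proof}
Since $X$ has bounded geometry, $P_t$ preserves mass, and all derivatives of $P_t\Phi$ lie in $L^2\cap L^\infty$ for $\Phi\in C_c^\infty$. By H\"older's inequality,
\begin{equation}\label{hold}
\int|\nabla\Phi|^2\rho^\gamma\le\|\nabla\Phi\|_q^2\,\|\rho\|_1^\gamma .
\end{equation}
So both sides of (b) are continuous in $\rho\in L^1$. They are also homogeneous and pass to increasing limits. Hence it suffices to prove (b) either for positive continuous $\rho\in\mathcal P$, or for $\rho=\varepsilon+\rho'$ with $\varepsilon>0$ and $0\le\rho'\in C_c^\infty$.

For $\rho$ of the second kind,
\[
\frac d{ds}\int|\nabla P_{t-s}\Phi|^2(P_s\rho)^\gamma=2\cH\big((P_s\rho)^{\gamma/2},P_{t-s}\Phi\big).
\]
As $C_c^\infty$ is dense in $H^2$, (c) implies (b). Differentiating (b) at $t=0$ gives (c) for $w>0$ and $\Phi\in C_c^\infty$. For general $w$, use $\sqrt{w^2+\varepsilon}$ in \eqref{H1}. If $w$ has compact support, first cut $\Phi$ off away from it.

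Assume (b), and let $(\rho_s,m_s)$ be a curve of finite action $\mathcal A$. By \eqref{hold} and a cutoff, its continuity equation can be tested against $P_t\Phi_s$, where $\Phi\in C_c^\infty([0,1]\times X)$. Moreover,
\[
\Big|\int_0^1\!\!\int(m_s,\nabla P_t\Phi_s)\,ds\Big|^2\le e^{-2\kappa t}\mathcal A\int_0^1\!\!\int|\nabla\Phi_s|^2(P_t\rho_s)^\gamma ds .
\]
The Riesz representation theorem now gives a momentum for the curve $P_t\rho_s$ with action at most $e^{-2\kappa t}\mathcal A$. This proves (a).

Assume (a). Let $\rho\in\mathcal P$ be positive and continuous, let $m$ be a smooth vector field with compact support, and let $t>0$. The segment from $\rho$ to $\rho^\varepsilon=\rho-\varepsilon\dv m$ has action $\varepsilon^2(\int|m|^2\rho^{-\gamma}+o(1))$. So there is a curve $\sigma_s$ from $\bar\rho=P_t\rho$ to $P_t\rho^\varepsilon$ with action
\[
\mathcal A_\varepsilon\le e^{-2\kappa t}\varepsilon^2\Big(\int|m|^2\rho^{-\gamma}+o(1)\Big).
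\]
For $\Phi\in C_c^\infty$, its continuity equation gives
\[
\varepsilon^2\Big(\int(m,\nabla P_t\Phi)\Big)^2\le\mathcal A_\varepsilon\int_0^1\!\!\int|\nabla\Phi|^2\sigma_s^\gamma\,ds .
\]
By concavity, $\sigma_s^\gamma\le\bar\rho^\gamma+\gamma\bar\rho^{\gamma-1}(\sigma_s-\bar\rho)$. Testing the continuity equation against $|\nabla\Phi|^2\bar\rho^{\gamma-1}\in C_c^\infty$ and using \eqref{hold}, we see that the last term contributes $O(\varepsilon)$ to the double integral. Divide by $\varepsilon^2$, let $\varepsilon\to0$ and optimize over $m$ to obtain (b).
\end{proof}

By (c) and \eqref{H1}, $\kappa_\gamma$ is a finite, concave and nondecreasing function of $c$. Hence it is continuous and nonincreasing in $\gamma$.

\begin{lemma}\label{qform}
Suppose $\kappa_\gamma\ge0$. Let $\Phi\colon X\to\mathbb R^N$ be smooth, $v^2=\sum_i|\nabla\Phi^i|^2$, and $\phi\in C_c^\infty(X)$. Then $\int\mathcal J(\phi,\Phi)\ge0$, where
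\[
\mathcal J(\phi,\Phi)=\sum_iL\Phi^i\,\dv(\phi^2v^{q-2}\nabla\Phi^i)+\frac1q(\nabla v^q,\nabla\phi^2)+c\,v^q|\nabla\phi|^2 .
\]
\end{lemma}

\begin{proof}
Sum \eqref{H2} over the components, with $w=(v^2+\varepsilon)^{(q-2)/4}\phi$. Since $v|\nabla w|$ stays bounded, we may let $\varepsilon\to0$ by dominated convergence. For $w=v^{(q-2)/2}\phi$ we have $v\nabla w=\frac{q-2}2w\nabla v+v^{q/2}\nabla\phi$. The last two terms of \eqref{H2} therefore equal
\[
(v\nabla w,\ cv\nabla w-2w\nabla v)=(v\nabla w,\ cv^{q/2}\nabla\phi)=\tfrac1q(\nabla v^q,\nabla\phi^2)+cv^q|\nabla\phi|^2 .\qedhere
\]
\end{proof}

\section{Proof}\label{s4}
\subsection{Sketch of proof}
On a hyperbolic space we rewrite \eqref{H1} and \eqref{H2} with the help of a Busemann function. A suitable combination of the resulting expressions is a sum of squares. This gives contraction.

For the converse, note that $\mathcal J(1,\Phi)=0$ whenever $\Phi$ is harmonic. If the constant $\phi=1$ can be used in Lemma \ref{qform}, then $(1,\Phi)$ minimizes a nonnegative functional. Its Euler--Lagrange equations are
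\[
L|\nabla\Phi|^q=0,\qquad\dv(|\nabla\Phi|^{q-2}\nabla\Phi)=0 .
\]
Above the critical exponent there is a nonconstant harmonic $\Phi$ with $\nabla\Phi\in L^q$, and the first equation gives a contradiction. At the critical exponent we use harmonic analogues of the horizontal coordinates of the upper half-space. Their energy is infinite, but $\phi=1$ becomes admissible after averaging over all half-space models. The two equations then turn these functions into half-space coordinates for $g$.

\subsection{Hessian operator estimation}
Let $X$ be as in Theorem \ref{model}, and let $\nu$ be minus the gradient of a Busemann function. Then $|\nu|=1$ and $\dv\nu=-Q$. In the real case,
\[
\nabla\nu=-(g-\nu\otimes\nu),\qquad\Ric=-Qg .
\]
In the complex case, with complex structure $J$,
\[
\nabla\nu=-(g-\nu\otimes\nu+J\nu\otimes J\nu),\qquad\Ric=-(Q+2)g .
\]

\begin{lemma}\label{sos}
Let $Q>2$ and $c=c_*:=\frac4{Q-2}$. For smooth $w>0$ and $\Phi\in C_c^\infty$,
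\[
\cH(w,\Phi)\ge\frac{c_*}4\int w^2|\beta|^2|\nabla\Phi|^2,\qquad\beta=\nabla\log w-\frac{Q-2}2\,\nu .
\]
\end{lemma}

\begin{proof}
Put $p=\nabla\Phi$, $S=\Hess\Phi$, $b=\nabla\log w$, $\tau=(p,\nu)$ and $B=(\beta,\nu)|p|^2$. Write $u\equiv u'$ if $\int w^2(u-u')=0$. We have
\[
c_*|b|^2|p|^2=c_*|\beta|^2|p|^2+4B+(Q-2)|p|^2 .
\]
By \eqref{H1} and \eqref{H2}, the number $\mathcal R=\cH-c_*\int w^2|\beta|^2|p|^2$ equals both $\int w^2R_1$ and $\int w^2R_2$, where
\begin{align*}
R_1&=|S|^2+\Ric(p,p)+4B+(Q-2)|p|^2,\\
R_2&=\tr S\,\big(\tr S+2(b,p)\big)-2S(b,p)+4B+(Q-2)|p|^2 .
\end{align*}
We must show that $\mathcal R\ge-\frac3{Q-2}\int w^2|\beta|^2|p|^2$. In each case we choose a symmetric tensor $F$ and a function $f$, and set
\[
A=F(p,\nu),\qquad T=f^2+2f(\beta,p)-2F(\beta,p).
\]

\noindent\textbf{Real case.} Take $F=S-p\otimes\nu-\nu\otimes p$ and $f=\tr S+(Q-1)\tau$. Substitution gives
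\begin{align*}
R_1&=|F|^2+4A+4B+2\tau^2,\\
R_2&=T-Q\tau\big(f+2(\beta,p)\big)-(Q-2)A+2B+\tau^2 .
\end{align*}
The divergences of $w^2|p|^2\nu$ and $w^2\tau p$ give, respectively,
\[
A+B+\tau^2\equiv0,\qquad\tau\big(f+2(\beta,p)\big)+A+\tau^2\equiv0 .
\]
Hence $R_1\equiv|F|^2-2\tau^2$ and $R_2\equiv T+(Q-1)\tau^2$. Eliminating $\tau^2$ and completing the squares in $f$ and $F$,
\[
(Q+1)\mathcal R=\int w^2\big((Q-1)|F|^2+2T\big)\ge-\Big(2+\frac4{Q-1}\Big)\int w^2|\beta|^2|p|^2 .
\]
Thus $\mathcal R\ge-\frac2{Q-1}\int w^2|\beta|^2|p|^2$, which is enough.

\smallskip
\noindent\textbf{Complex case.} Write $J^*S=S(J\cdot,J\cdot)$. Take $f=\tr S$ and $F=S-S_0$, where
\[
S_0=p\otimes\nu+\nu\otimes p-Jp\otimes J\nu-J\nu\otimes Jp .
\]
Put $\sigma=(p,J\nu)$ and $r=\tau^2+\sigma^2$. Then $J^*S_0=-S_0$, $\tr S_0=0$, and
\[
S_0p=|p|^2\nu+\tau p-\sigma Jp,\qquad|S_0|^2=4(|p|^2+r).
\]
The field $Jp$ is divergence free. Its Yano formula, obtained from the divergence of $-w^2\nabla_{Jp}Jp$, is
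\[
R_3:=(S,J^*S)+2S(Jb,Jp)+(Q+2)|p|^2\equiv0 .
\]
Set $A'=F(Jp,J\nu)$, $E=S_0(\beta,p)$ and $T'=(F,J^*F)+2F(J\beta,Jp)$. Substitution gives
\begin{align*}
R_1&=|F|^2+4(A-A'+B+r),\\
R_2&=T+(Q-2)(f\tau-A-r)-2E+4B,\\
R_3&=T'-4A+(Q+2)(A'-r)-2E .
\end{align*}
The divergences of $w^2|p|^2\nu$ and $w^2(\tau p-\sigma Jp)$ give
\[
A+B+r\equiv0,\qquad2(E-B)+f\tau+A-A'+Qr\equiv0 .
\]
Eliminating $B$ and $E$, we find
\begin{gather*}
R_1\equiv|F|^2-4A',\qquad R_2\equiv T+(Q-1)(f\tau-A)-A',\\
R_3\equiv T'+(f\tau-A)+(Q+1)A'.
\end{gather*}
Let $e=\frac4{Q^2-4}$. In $(1+e)R_1-eR_2+e(Q-1)R_3$ the terms $f\tau-A$ and $A'$ cancel. Therefore $\mathcal R=\int w^2R$ with $R=(1+e)|F|^2-eT+e(Q-1)T'$.

The real dimension is $Q$, so $F=\frac fQg+F_++F_-$ with $\tr F_\pm=0$ and $J^*F_\pm=\pm F_\pm$. In these terms,
\[
R=\frac{f^2}Q+(1+eQ)|F_+|^2+2eQF_+(\beta,p)+\frac{Q-2}{Q+2}|F_-|^2-\frac8{Q+2}F_-(\beta,p).
\]
The eigenvalues of $F_\pm$ come in pairs of equal modulus, so $F_\pm(\beta,p)^2\le\frac12|F_\pm|^2|\beta|^2|p|^2$. Completing squares,
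\[
R\ge-\Big(\frac{eQ}2+\frac8{Q^2-4}\Big)|\beta|^2|p|^2=-\frac{2Q+8}{Q^2-4}|\beta|^2|p|^2\ge-\frac3{Q-2}|\beta|^2|p|^2 .\qedhere
\]
\end{proof}

\subsection{The range of contraction}
If $\Lambda$ is non-amenable, the bottom $\lambda_0$ of the spectrum of $-L$ is positive by Brooks' theorem \cite{Brooks}; the bounded weight does not affect this. By interpolation,
\begin{equation}\label{decay}
\|P_t\|_{L^q\to L^q}\le e^{-2\lambda_0t/q}.
\end{equation}
So the Green operator $\cG=\int_0^\infty P_t\,dt$, which satisfies $L\cG u=-u$, is bounded on $L^q$.

\begin{proof}[Proof of Theorem \ref{obstr}]
Extend a function witnessing $\ell^qH^1(\Lambda)\ne0$ to $X$ by a periodic partition of unity. This gives a smooth $\Phi^0\notin L^q+\mathbb R$ whose derivatives of positive order all lie in $L^q$. Then $\Phi=\Phi^0+\cG L\Phi^0$ is harmonic and nonconstant. By interior elliptic estimates, $v=|\nabla\Phi|$ and $|\Hess\Phi|$ lie in $L^q\cap L^\infty$.

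Suppose $\kappa_\gamma\ge0$. Since $v^q$ and $\nabla v^q$ are integrable, a cutoff extends Lemma \ref{qform} to $\phi=1+\varepsilon\chi$, for $\chi\in C_c^\infty$ and $\varepsilon\in\mathbb R$. The first order term in $\varepsilon$ gives $\int(\nabla v^q,\nabla\chi)=0$. So $v^q$ is a harmonic function in $L^2$, and it vanishes because $\lambda_0>0$. This is a contradiction.

For a non-elementary hyperbolic group, $\ell^qH^1(\Lambda)\ne0$ whenever $q$ exceeds the Ahlfors regular conformal dimension of $\partial\Lambda$ \cite{BP}. The second statement follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{model}]
The space $X$ has closed quotients, and its boundary has conformal dimension $Q$ \cite{Pansu}. So the case $q>Q$ follows from Theorem \ref{obstr}. If $q\le Q$, then $c\ge c_*$. By Lemma \ref{sos}, $\cH$ is at least the integral of $w^2|\nabla\Phi|^2$ times
\[
(c-c_*)|b|^2+\frac{c_*}4|\beta|^2\ge\frac{(c-c_*)c_*}{4c-3c_*}|b-\beta|^2\ge\frac{c_*}4\Big(1-\frac{c_*}c\Big)\frac{(Q-2)^2}4=\frac{Q-q}4 .
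\]
Now apply Proposition \ref{equiv}.
\end{proof}

\subsection{Averaging over half-space models}
Let $M$ be as in Theorem \ref{rigid}, with $q=Q=n-1\ge3$. Passing to a subgroup of index at most two, we regard $\Lambda$ as a uniform lattice in $G=SO^+(n,1)$. Choose a smooth equivariant map $\Xi\colon X\to\HH^n$. It is proper and Lipschitz.

Let $(x,y)\in\mathbb R^Q\times(0,\infty)$ be half-space coordinates on $\HH^n$, and let $K\subset G$ be the stabilizer of $o=(0,1)$. Let $\mathsf S\subset G$ be the group of maps
\[
a(x,y)=(j_ax+b_a,\ j_ay),\qquad j_a>0,\quad b_a\in\mathbb R^Q .
\]
Then $G=\mathsf SK$, and Haar measure is $j_a^{-n}\,db_a\,dj_a\,dk$. By Moore's theorem \cite{Moore}, the closed noncompact subgroup $\mathsf S$ acts ergodically on $G/\Lambda$.

A {\em family of weight $s$} is a measurable function $u_h(z)$ on $G\times X$ with
\[
u_{ah\alpha}(z)=j_a^s\,u_h(\alpha z),\qquad a\in\mathsf S,\quad\alpha\in\Lambda .
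\]
The same term is used for tensor fields. For $\zeta\colon\HH^n\to\mathbb R$, put
\[
\zeta_h=\zeta\circ h\circ\Xi,\qquad[\zeta]=\iint\zeta(x,y)\,\frac{dx\,dy}y .
\]
If $u\ge0$ has weight $Q$ and $\zeta\ge0$, integration over $\mathsf S$ gives
\[
\int_G\zeta_h(z)u_h(z)\,dh=[\zeta]\int_Ku_k(z)\,dk .
\]
The left side is $\Lambda$--periodic in $z$. So we may define $\langle u\rangle=\int_{\Lambda\backslash X}\int_Ku_k\,dk\,d\mu$. Comparing two fundamental domains for the action of $\Lambda$ on $G\times X$, we obtain
\begin{equation}\label{unfold}
\int_{G/\Lambda}\Big(\int\zeta_hu_h\Big)dh=[\zeta]\,\langle u\rangle .
\end{equation}
This extends to signed $u$ when $[\zeta]\langle|u|\rangle<\infty$.

\begin{lemma}[Transference]\label{transfer}
\begin{itemize}
\item[(i)] $\langle(\cG u)^Q\rangle\le C\langle u^Q\rangle$ for every family $u\ge0$ of weight one.
\item[(ii)] Suppose $\kappa_\gamma\ge0$. Let $\Psi_h\colon X\to\mathbb R^N$ be smooth for almost every $h$, with $d\Psi$ of weight one and $\langle|\nabla\Psi|^Q+|\Hess\Psi|^Q\rangle<\infty$. Let $\phi$ be a family of smooth functions of weight zero, with $\phi$ and $\nabla\phi$ bounded. Then $\langle\mathcal J(\phi,\Psi)\rangle\ge0$.
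\end{itemize}
\end{lemma}

\begin{proof}
Let $\Omega=\{|\log y|\le R,\ |x|\le e^{2R}\}$.

(i) Let $P_t^r$ be the operator obtained by truncating the heat kernel at distance $r$. Let $\Omega'$ be the set of points whose ball of radius $r\operatorname{Lip}(\Xi)$ lies in $\Omega$. Then
\[
(1_{\Omega'})_h\,P_t^ru_h\le P_t\big((1_\Omega)_hu_h\big).
\]
By \eqref{decay} and \eqref{unfold}, $[1_{\Omega'}]\langle(P_t^ru)^Q\rangle\le e^{-2\lambda_0t}[1_\Omega]\langle u^Q\rangle$. The ratio $[1_{\Omega'}]/[1_\Omega]$ tends to $1$ as $R\to\infty$. Let $R\to\infty$, then $r\to\infty$, and integrate in $t$ by Minkowski's inequality.

(ii) Let $\chi_0\in C_c^\infty(-1,1)$ take values in $[0,1]$ and equal $1$ near $0$. Put $\zeta=\chi_0(R^{-1}\log y)\,\chi_0(e^{-2R}|x|)$. Its hyperbolic gradient is at most $CR^{-1}1_\Omega$, and $[1_\Omega]\le C[\zeta^2]$. Hence
\[
\mathcal J(\zeta_h\phi_h,\Psi_h)\le\zeta_h^2\mathcal J(\phi_h,\Psi_h)+\frac CR(1_\Omega)_h\big(|\nabla\Psi_h|^Q+|\Hess\Psi_h|^Q\big).
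\]
The left side has nonnegative integral over $X$ by Lemma \ref{qform}. Apply \eqref{unfold}, divide by $[\zeta^2]$, and let $R\to\infty$.
\end{proof}

We also need {\em test families}. Let $\chi\in C_c^\infty(X)$ be supported in a small ball, and let $\xi\in C(K)$ be extended to $G$ by $\xi(ak)=j_a^s\xi(k)$. Then
\[
\eta_h(z)=\sum_{\alpha\in\Lambda}\xi(h\alpha)\chi(\alpha^{-1}z)
\]
has weight $s$. On a fundamental domain containing the ball, $\eta_k=\xi(k)\chi$. So for $u$ of weight $Q-s$,
\begin{equation}\label{test}
\langle u\eta\rangle=\int_K\xi(k)\Big(\int u_k\chi\Big)dk,
\end{equation}
and likewise with gradients. For $s=0$, both $\eta$ and $\nabla\eta$ are bounded.

\subsection{Proof of rigidity}
\begin{proof}[Proof of Theorem \ref{rigid}]
The bound on $\gamma$ follows from Theorem \ref{obstr}. The ``if'' part follows from Theorem \ref{model}, since rescaling $g$ or $\mu$ does not change the sign of $\cH$. Now let $q=Q$ and $\kappa_\gamma\ge0$.

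\smallskip
\noindent\textbf{Step 1: Harmonic coordinates.} The $\mathbb R^Q$--valued family $Lx_h=L(x\circ h\circ\Xi)$ has weight one. By compactness of $K$ and $\Lambda\backslash X$, we have $\langle|Lx|^Q\rangle<\infty$. By Lemma \ref{transfer}(i),
\[
\Phi_h=x_h+\cG Lx_h\colon X\to\mathbb R^Q
\]
is well defined and harmonic for almost every $h$. Interior estimates give $\langle|\nabla\Phi|^Q+|\Hess\Phi|^Q\rangle<\infty$. By construction,
\begin{equation}\label{equi}
\Phi_{ah\alpha}=j_a\Phi_h\circ\alpha+b_a,\qquad\Phi_{Oh}=O\Phi_h\quad\text{for }O\in SO(Q).
\end{equation}

The set of $h$ for which $\Phi_h$ is constant is invariant under $\mathsf S$ and $\Lambda$, so it is null or conull. If it were conull, the map $h\mapsto\Phi_h$ would push the finite measure of $G/\Lambda$ forward to a translation invariant measure on $\mathbb R^Q$. This is impossible. So $\Phi_h$ is nonconstant for almost every $h$.

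\smallskip
\noindent\textbf{Step 2: Euler--Lagrange equations.} Let $\Psi$ be the composition of $\Phi$ with a fixed linear map, and let $v=|\nabla\Psi|$. Apply Lemma \ref{transfer}(ii) with $\phi=1+\varepsilon\eta$, where $\eta$ is a test family of weight zero. Since $L\Psi=0$,
\[
0\le\langle\mathcal J(\phi,\Psi)\rangle=\frac{2\varepsilon}Q\big\langle(\nabla v^Q,\nabla\eta)\big\rangle+O(\varepsilon^2)
\]
for both signs of $\varepsilon$. Using \eqref{test} for a countable dense set of functions $\chi$, we get
\begin{equation}\label{EL1}
L|\nabla\Psi_h|^Q=0\qquad\text{for almost every }h .
\end{equation}

Next let $\eta$ be a test family of weight one, and let $\Psi=\Phi^i-\varepsilon\cG\eta$. By Lemma \ref{transfer}(i) and interior estimates, Lemma \ref{transfer}(ii) applies with $\phi=1$. Since $L\Psi=\varepsilon\eta$, it gives
\[
\varepsilon\big\langle\eta\,\dv(|\nabla\Psi|^{Q-2}\nabla\Psi)\big\rangle\ge0 .
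\]
The bracket is continuous in $\varepsilon$ by dominated convergence, so it vanishes at $\varepsilon=0$. By \eqref{test},
\begin{equation}\label{EL2}
\dv(|\nabla\Phi_h^i|^{Q-2}\nabla\Phi_h^i)=0\qquad\text{for almost every }h .
\end{equation}

\smallskip
\noindent\textbf{Step 3: Conformality.} Fix $e\in\mathbb R^Q$. Apply \eqref{EL1} to $\Phi$, to $e\cdot\Phi$, and to the pair $(\Phi,e\cdot\Phi)$. It shows that the three functions
\[
u_0=|\nabla\Phi_h|^Q,\qquad u_1=|\nabla(e\cdot\Phi_h)|^Q,\qquad u_0\,\varphi(u_1/u_0)
\]
are harmonic, where $\varphi(t)=(1+t^{2/Q})^{Q/2}$. By the maximum principle $u_0>0$, and $u_1$ is either positive or identically zero. In the first case,
\[
0=L\big(u_0\varphi(u_1/u_0)\big)=u_0\,\varphi''(u_1/u_0)\,|\nabla(u_1/u_0)|^2,
\]
and $\varphi''<0$ because $Q>2$. In both cases $u_1/u_0$ is constant.

By polarization, the matrix $(\nabla\Phi_h^i,\nabla\Phi_h^j)/|\nabla\Phi_h|^2$ depends only on $h$. By \eqref{equi} and ergodicity it is constant almost everywhere. It then commutes with $SO(Q)$, so it is scalar. Together with \eqref{EL1} and \eqref{EL2}, this gives a positive family $Y$ of weight one such that, for almost every $h$,
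\begin{equation}\label{system}
(\nabla\Phi^i,\nabla\Phi^j)=Y^2\delta_{ij},\quad L\Phi^i=0,\quad LY^Q=0,\quad(\nabla Y,\nabla\Phi^i)=0 .
\end{equation}
Moreover $Y_h$ is nonconstant for almost every $h$. Otherwise, as in Step 1, we would obtain a finite dilation invariant measure on $(0,\infty)$.

\smallskip
\noindent\textbf{Step 4: The remaining direction.} Fix such an $h$. The computation below is in the spirit of the Baird--Eells theorem on fibres of harmonic morphisms \cite{BaE}. Since $\dim X=Q+1$ and $X$ is simply connected, there is a unit vector field $U$ orthogonal to all $\nabla\Phi^i$. Let $\theta$ be its dual $1$--form. The forms $\theta,Y^{-1}d\Phi^1,\dots,Y^{-1}d\Phi^Q$ are orthonormal. By \eqref{system},
\[
d\log Y=s\,e^V\theta
\]
for a smooth function $s\not\equiv0$. With $\star$ the Hodge star,
\[
e^{-V}\star dY^Q=\pm Qs\bigwedge_jd\Phi^j,\qquad e^{-V}\star d\Phi^i=\pm Y^{2-Q}e^{-V}\theta\wedge\bigwedge_{j\ne i}d\Phi^j .
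\]
These forms are closed by \eqref{system}, and $dY\wedge\theta=0$. Hence
\[
Us=0,\qquad\iota_U\,d(e^{-V}\theta)=0 .
\]
The form $d\log Y=se^{2V}\cdot e^{-V}\theta$ is also closed. Contracting its exterior derivative with $U$ gives
\begin{equation}\label{par}
d(se^{2V})\wedge\theta=0 .
\end{equation}

We claim that $s$ is constant. Since $Us=0$, it is locally a function of $\Phi$. So $|\nabla s^2|/Y$ is constant along each flow line of $U$. The function $s^2=e^{-2V}|\nabla\log Y|^2$ has bounded gradient, by the Harnack and Schauder estimates for the positive harmonic function $Y^Q$. On a flow line where $s\ne0$, the derivative $U\log Y=se^V$ has a fixed sign and is bounded away from zero. The line is complete, so $Y$ is unbounded on it, and $\nabla s^2$ must vanish there. Hence $\nabla s^2=0$ everywhere, and $s$ is a nonzero constant. By \eqref{par}, $dV\wedge\theta=0$.

\smallskip
\noindent\textbf{Step 5: Conclusion.} Suppose $dV\ne0$ on a small ball around $z_0$. There $\theta=\pm dV/|dV|$ for almost every $h$. So $e^VdV/|dV|=df$ for a function $f$ with $f(z_0)=0$, and $Y_k=Y_k(z_0)e^{s_kf}$ with $s_k\ne0$ for almost every $k\in K$. On this ball,
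\[
\int_KY_k^Q\,dk=\int_KY_k(z_0)^Qe^{Qs_kf}\,dk
\]
is a strictly convex function of $f$. But the left side is locally integrable, periodic and harmonic, hence constant. This contradiction shows that $V$ is constant.

Now $d\log Y=\ell\theta$ with a constant $\ell\ne0$. Therefore
\[
g=\theta^2+Y^{-2}\sum_i(d\Phi^i)^2=\frac{\ell^{-2}dY^2+\sum_i(d\Phi^i)^2}{Y^2},
\]
which has constant curvature $-\ell^2$.
\end{proof}

\section{Mean-field Bakry--\'Emery criterion for small exponents}\label{s5}
The first half of the next proof is a version, for $1$--forms, of the nonlocal criterion of \cite{DNS3}.

\begin{proof}[Proof of Theorem \ref{small}]
Let $\Delta_1\ge\lambda>0$ and $\Ric_V\ge-k$. For $\omega=w\,d\Phi$ we have $w\Hess\Phi=\nabla\omega-dw\otimes d\Phi$, so
\[
w^2|\Hess\Phi|^2+c|\nabla w|^2|\nabla\Phi|^2\ge\frac c{1+c}|\nabla\omega|^2 .
\]
By \eqref{H1} and the Weitzenb\"ock formula $\Delta_1=\nabla^*\nabla+\Ric_V$,
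\[
\kappa_\gamma\ge\frac{c\lambda-k}{1+c},
\]
which is positive for small $\gamma$.

Conversely, suppose $\Lambda$ has property A and $\Delta_1$ is not invertible. Choose unit vectors $\omega_j$ in the spectral subspaces of $\Delta_1$ for $[0,1/j]$. By elliptic regularity they are smooth and bounded in $H^2$, and $d\omega_j,\delta\omega_j\to0$ in $L^2$.

Fix $\varepsilon>0$ and $z_0\in X$, and write $B_R=B(z_0,R)$. Property A provides a slowly varying map from $\Lambda$ to the unit sphere of $\ell^2(\Lambda)$, whose value at each point is supported within a fixed distance of that point \cite{NY}. Interpolate it by a periodic partition of unity and normalize. This gives $R$ and functions $\zeta_\alpha\in C_c^\infty(\alpha B_R)$ with
\[
\sum_\alpha\zeta_\alpha^2=1,\qquad\sum_\alpha|\nabla\zeta_\alpha|^2\le\varepsilon .
\]
Choose $R'$ so that loops in $B_{R+1}$ are contractible in $B_{R'-1}$. For each $\eta>0$ there is $C_\eta$ such that every smooth $1$--form satisfies
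\[
\inf_{\Phi\in C^\infty}\|\omega-d\Phi\|_{H^1(B_R)}\le\eta\|\omega\|_{H^2(B_{R'})}+C_\eta\|d\omega\|_{L^2(B_{R'})}.
\]
Indeed, otherwise Rellich's theorem would produce a closed form on $B_{R'-1}$ which is not exact on $B_{R+1}$. The balls $\alpha B_{R'}$ have bounded overlap. So there are smooth $\Phi_{\alpha,j}$ with
\[
\sum_\alpha\|\omega_j-d\Phi_{\alpha,j}\|^2_{H^1(\alpha B_R)}\to0 .
\]
Then $\sum_\alpha\int\zeta_\alpha^2|\nabla\Phi_{\alpha,j}|^2\to1$. By \eqref{H2} and $\sum_\alpha\nabla\zeta_\alpha^2=0$,
\[
\sum_\alpha\cH(\zeta_\alpha,\Phi_{\alpha,j})\le\|\delta\omega_j\|_2^2+c\varepsilon+o(1).
\]
Hence $\kappa_\gamma\le c\varepsilon$ for every $\varepsilon$, so $\kappa_\gamma\le0$.

Finally, $\Delta_1$ is invertible exactly when the $L^2$ de Rham complex is exact in degree one and $d$ has closed range on $1$--forms. Changing $g$ or $V$ replaces the $L^2$ norms by equivalent ones, which preserves both properties.
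\end{proof}

\begin{proof}[Proof of Corollary \ref{crit}]
On $\HH^n$ with $n\ge4$, one has $\Delta_1\ge(n-3)^2/4>0$ \cite{Donnelly}. By Theorem \ref{small}, $\kappa_\gamma>0$ for small $\gamma$, whatever $g$ and $V$ are. Since $\kappa_\gamma$ is continuous and nonincreasing, the rest follows from Theorem \ref{rigid}.
\end{proof}

\section{Discussion}
For $\gamma<1$, the mean-field Bakry--\'Emery criterion on a universal cover depends on large scale geometry. It can hold when the Ricci curvature is negative everywhere, its range is limited by $\ell^q$--cohomology, and at the critical exponent it recognizes real hyperbolic metrics.

Three questions are not settled here. First, we have not proved rigidity in the complex hyperbolic case. There the map $\Phi_h$ would have two-dimensional fibres, and Step 4 does not apply. Second, for the quaternionic and octonionic hyperbolic spaces, we do not know whether the bound of Theorem \ref{obstr} is attained. Third, we have not determined the exact rate $\kappa_\gamma$ of hyperbolic space below the critical exponent.

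\section*{Notations}
\begin{center}
\begin{tabular}{|l|c|}
\hline
Closed manifold, universal cover, deck group & $M$, $X$, $\Lambda$\\
Reference measure & $d\mu=e^{-V}dx$\\
Generator, semigroup, Green operator & $L$, $P_t$, $\cG$\\
\hline
Exponents attached to $\gamma$ & $q=\frac2{1-\gamma}$, $c=\frac4{q-2}$\\
Transport distance, contraction rate & $\W$, $\kappa_\gamma$\\
Hessian of the $\gamma$--divergence & $\cH$\\
\hline
Conformal dimension of the model boundary & $Q$\\
Average of a family of weight $Q$ & $\langle\cdot\rangle$\\
\hline
\end{tabular}
\end{center}

\end{document}
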